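# When Smoothing Is Optimal: Noisy Derivative-Free Optimization of High-Dimensional Gaussian Random Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far an algorithm can decrease an isotropic Gaussian random function of $n$ variables using $N$ evaluations, taken in a fixed ball and corrupted by independent Gaussian noise. For $n\ge N\to\infty$, smoothing on a sphere with orthogonal directions achieves an expected decrease of $(1+o(1))\sqrt{\mathcal VN}$ or more, where $\mathcal V$ is an explicit integral. We prove that no algorithm has a larger constant when the function is stationary and the noise exceeds an explicit threshold that does not depend on $n$ or $N$. For the squared exponential covariance, it suffices that the noise variance is at least the variance of one function value, and smoothing attains at least 88% of the optimal decrease at every positive noise level. For every stationary covariance and positive noise level, smoothing is optimal within a factor of six on sufficiently large balls. The proofs rest on a sharp, nonasymptotic bound on what an arbitrary sample set reveals about a gradient, which we transfer to all adaptive algorithms.

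## 1 Introduction

We study the problem
$$
\min_{x\in\mathbb R^n,\ \|x\|\le R}\ \phi(x),
$$
where an evaluation at $x$ returns only a noisy value $f(x)=\phi(x)+\epsilon$. A standard approach is to sample $f$ around the current point, form a gradient approximation and step along it. One must then choose the directions, their number, the sampling radius $\sigma$ and the formula that combines the values.

Berahas, Cao, Choromanski and Scheinberg [1] compared finite differences, linear interpolation, Gaussian smoothing [3] and smoothing on a sphere [4]; see also [2]. Under bounded noise, they derived sample sizes and radii that ensure a small relative gradient error, and they found no advantage for smoothing by this criterion. They left open whether smoothing is preferable in some other noisy setting. They also drew attention to the relation between the accuracy of an estimate and the progress of the resulting method.

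Both issues lead to one question: *which way of spending $N$ noisy evaluations decreases the objective the most?* The competing schemes often differ only by constant factors, so an answer needs sharp constants and a bound that holds for all algorithms. We give such an answer for isotropic Gaussian objectives, when the noise is above an explicit threshold and the budget is smaller than the cost of one finite difference gradient.

Minimax results for noisy evaluations determine rates on convex classes [8, 9], or concern estimation at a single point [7]. For Gaussian objectives, information gain arguments [10] give general regret bounds but do not identify the optimal constant. Closest to our estimation results is local Bayesian optimization [11, 12], which selects samples to minimize the posterior variance of the gradient. Wu et al. [12] bound this minimum from above with finite difference designs, and a Lambert function related to our radius $\rho_*$ appears in their bound. We prove bounds in the opposite direction, for every design.

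In high dimension, Benning and Döring [13] show that gradient span algorithms with exact gradients make deterministic progress on Gaussian functions. For spherical spin glasses, the algorithms of [14, 15] take mutually orthogonal steps, as ours does, and Huang and Sellke [16] prove a matching threshold for Lipschitz algorithms. These works do not count noisy function evaluations. To our knowledge, the optimal constant for such evaluations was not known.

The ingredients of our algorithm are familiar. Orthogonal directions are used in [5], and combining large perturbations with short steps is an established device in evolution strategies [6]. Our contribution is the proof of optimality. It adapts the rank argument behind Vybíral's variant of the Schur product theorem [17], which was applied to quadrature in [18], and it uses an energy increment argument in the style of [19].

**Organization.** The rest of this section states the assumptions and main results. Section 2 analyzes gradient approximations on arbitrary sample sets. Section 3 treats optimization algorithms, and Section 4 contains final remarks. Some derivations are deferred to the appendix.

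### 1.1 Assumptions

**Assumption 1.1 (Gaussian objective).** The function $\phi$ is a centered Gaussian field on $\mathbb R^n$ with continuous paths, and
$$
\mathbb E(\phi(x)-\phi(x'))^2=2\gamma(\|x-x'\|^2),\qquad \gamma(d)=\int(1-e^{-\lambda d})\,\mu(\mathrm d\lambda).
$$
Here $\mu$ is a nonzero measure on $(0,\infty)$ with $\int\min\{1,\lambda\}\,\mathrm d\mu<\infty$. One of the following holds.

- *Stationary case:* $\mu$ has finite mass $K$, and $\mathbb E\,\phi(x)\phi(x')=K-\gamma(\|x-x'\|^2)$.
- *Pinned case:* $\phi(0)=0$.

By Schoenberg's theorem [20], the stationary covariances of this form are the continuous isotropic covariances that are valid in all dimensions and vanish at infinity. They include the Matérn and rational quadratic covariances, and the squared exponential covariance, for which $\gamma(d)=1-e^{-d/2}$. The pinned case includes fractional Brownian fields, with $\gamma(d)=d^H$ and $0<H<1$.

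**Assumption 1.2 (Noise).** The errors of the evaluations are independent $\mathcal N(0,\nu^2)$ variables, independent of $\phi$, with $\nu>0$.

**Assumption 1.3 (Algorithms).** An algorithm evaluates $f$ at $N$ points of norm at most $R'$ and returns a point $\hat x$ with $\|\hat x\|\le R$. It may be adaptive and randomized, it knows $\gamma$ and $\nu$, and its computation is unrestricted.

The quantities $\gamma,\nu,R,R'$ do not depend on $n$ or $N$.

### 1.2 Summary of Results

Let $\mathcal D(N,n)$ be the supremum of the expected decrease $\mathbb E[\phi(0)-\phi(\hat x)]=-\mathbb E\,\phi(\hat x)$ over all algorithms. Put
$$
\mathcal L=\limsup_{N\to\infty}\ \sup_{n\ge1}\frac{\mathcal D(N,n)^2}{N}.
$$
Our results are expressed through
$$
\eta(\rho,r)=\frac{4\rho\,\gamma'(\rho+r)^2}{\nu^2+\gamma(2\rho)},\qquad
\eta_*(r)=\sup_{\rho>0}\eta(\rho,r),\qquad
\mathcal V(R)=\int_0^{R^2}\eta_*(r)\,\mathrm dr. \tag{1.1}
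$$
Here $\rho=\sigma^2$ is the squared sampling radius, and $r$ is the squared distance that the algorithm still has to travel.

**Theorem 1.4.** *Suppose that Assumptions 1.1–1.3 hold.*

*(a) If $R'$ is sufficiently large, then $\liminf_{N\to\infty}\inf_{n\ge N}\mathcal D(N,n)^2/N\ge\mathcal V(R)$. This bound is achieved by smoothing on a sphere (Algorithm 1) as its number of iterations grows.*

*The following statements hold for every $R'$.*

*(b) If $\phi$ is stationary and*
$$
\nu^2\ge4K\sqrt{\eta_*(0)/\eta_*(R^2)}, \tag{1.2}
$$
*then $\mathcal L\le\mathcal V(R)$.*

*(c) For the squared exponential covariance, $\mathcal V(R)=(1-\rho_*)(1-e^{-R^2})$, where $\rho_*\in(0,1)$ solves*
$$
(1+\nu^2)(1-\rho_*)e^{\rho_*}=1. \tag{1.3}
$$
*If $\nu\ge1$, then $\mathcal L\le\mathcal V(R)$. For every $\nu>0$, we have $0.88\sqrt{\mathcal L}\le\sqrt{\mathcal V(R)}$.*

*(d) If $\phi$ is stationary, then for every $\nu>0$ and all sufficiently large $R$, we have $\mathcal L\le36\,\mathcal V(R)$.*

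*(e) If $\gamma(d)=d^H$ and $B=(2R^2)^H$, then $\mathcal L\le HB$ and $\mathcal V(R)\ge HB-H\nu^2\ln(1+B/\nu^2)$. The ratio of these two bounds tends to one as $\nu/R^H\to0$.*

Thus, under (1.2), or in case (c) with $\nu\ge1$, and for sufficiently large $R'$,
$$
\mathcal D(N,n)=(1+o(1))\sqrt{N\,\mathcal V(R)}\qquad\text{as } n\ge N\to\infty.
$$
Condition (1.2) holds for all sufficiently large $\nu$ whenever $\sqrt\rho\,\gamma'(\rho)$ is bounded, because its right-hand side then stays bounded as $\nu\to\infty$. This covers every mean-square differentiable stationary field. The required noise is of constant size, whereas the decrease is of order $\sqrt N$.

Table 1 compares the usual formulas. The *efficiency* of a formula is the reduction in mean squared gradient error per evaluation, as defined in Section 2.1.

**Table 1.** Limiting efficiency for many orthonormal directions $u_i$ and radius $\sigma=\sqrt\rho$. Here $h=4\rho\,\gamma'(\rho+r)^2$, and $\bar f$ is the mean of the sampled values.

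| Gradient approximation | Coefficient of $u_i$, up to scale | Efficiency |
|---|---|---|
| Forward differences | $f(x+\sigma u_i)-f(x)$ | $h/(2\nu^2+2\gamma(\rho))$ |
| Central differences | $f(x+\sigma u_i)-f(x-\sigma u_i)$ | $h/(\nu^2+\gamma(4\rho))$ |
| Smoothing with mean baseline | $f(x+\sigma u_i)-\bar f$ | $h/(\nu^2+\gamma(2\rho))$ |
| Any estimator, any points on the sphere | arbitrary | at most $h/(\nu^2+\gamma(2\rho))$ |

Since $\phi$ is isotropic, the directions may be random or deterministic. The optimal scheme uses a radius that does not vanish, one evaluation per direction, and far fewer than $n$ directions per step.

## 2 Gradient Approximations and Sampling

We first represent the evaluations as vectors in a Hilbert space. Let $\mathcal F=\bigoplus_{p\ge0}(\mathbb R^n)^{\otimes p}$ and
$$
\Phi_\lambda(x)=e^{-\lambda\|x\|^2}\bigoplus_{p\ge0}\sqrt{(2\lambda)^p/p!}\;x^{\otimes p},
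\qquad\text{so that}\qquad
\langle\Phi_\lambda(x),\Phi_\lambda(x')\rangle=e^{-\lambda\|x-x'\|^2}.
$$
In $\mathcal H=L^2(\mu;\mathcal F)$, let $\Phi(x,r)$ be the function $\lambda\mapsto e^{-\lambda r}\Phi_\lambda(x)$. In the pinned case we subtract $\Phi_\lambda(0)$ from it. Then
$$
\langle\Phi(x,r),\Phi(x',r')\rangle=\chi(x,r)+\chi(x',r')-\gamma(\|x-x'\|^2+r+r'), \tag{2.1}
$$
where $\chi=K/2$ in the stationary case and $\chi(x,r)=\gamma(\|x\|^2+r)$ in the pinned case.

We identify vectors with centered Gaussian variables, so that inner products are covariances. Then $\Phi(x):=\Phi(x,0)$ represents $\phi(x)$, and the $i$th evaluation is
$$
F_i=\Phi(x_i)\oplus\nu\mathbf e_i\in\mathcal H\oplus\mathbb R^N.
$$

Let $\phi^r(x)$ be the variable represented by $\Phi(x,r)$. It is the high-dimensional form of smoothing at radius $\sqrt r$. Indeed, by (2.1) it is the $L^2$ limit of the average of $\phi(x+\sqrt r\,u)$ over more and more orthonormal directions $u$ adjoined to $\mathbb R^n$. Its gradient is represented by the operator $D(z,r)=\partial_z\Phi(z,r):\mathbb R^n\to\mathcal H$. Differentiating (2.1) gives
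$$
D(z,r)^*D(z,r)=2\gamma'(2r)I,\qquad
D(z,r)^*\Phi(x,r')=2\gamma'(\|x-z\|^2+r+r')(x-z)+\nabla_z\chi(z,r). \tag{2.2}
$$
The last term is a multiple of $z$. In this section $r>0$. If $\gamma'(0)<\infty$, we also allow $r=0$, which gives the true gradient.

For a subspace $V\subseteq\mathbb R^n$ with orthogonal projection $P_V$, let $E_V=\bigoplus_pP_V^{\otimes p}$. This is an orthogonal projection on $\mathcal F$ and on $\mathcal H$, it increases with $V$, and
$$
E_V\Phi(x)=\Phi(P_Vx,\|x-P_Vx\|^2). \tag{2.3}
$$

### 2.1 Gradient Estimation via Finite Differences and Smoothing

Consider an estimate $g=\sum_ic_if(x_i)$ of $\nabla\phi^r(0)$, with $c_i\in\mathbb R^n$. Put $S=\mathbb E\,g^\intercal\nabla\phi^r(0)$ and $\mathcal E=\mathbb E\|g\|^2$. The best multiple of $g$ reduces the mean squared error by $S^2/\mathcal E$, compared with the estimate zero. We call $S^2/(N\mathcal E)$ the efficiency.

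Take $k$ orthonormal directions and let $b=2\sigma\gamma'(\rho+r)$. Formulas (2.1) and (2.2) give the following values.

- Forward differences have $N=k+1$, $S=kb$ and $\mathcal E=2k(\nu^2+\gamma(\rho))$.
- Central differences have $N=2k$, $S=2kb$ and $\mathcal E=2k(\nu^2+\gamma(4\rho))$.
- Smoothing with the mean baseline has $N=k$, $S=(k-1)b$ and $\mathcal E=(k-1)(\nu^2+\gamma(2\rho))$.

These are the first three rows of Table 1. Since $\gamma$ is increasing and concave, the third efficiency, $\eta(\rho,r)$, is strictly the largest.

Concavity also gives $\rho\gamma'(\rho+r)\le\gamma(2\rho)$, and hence $\eta(\rho,r)\le4\gamma'(\rho+r)$. Therefore $\eta_*$ is positive and nonincreasing, and $\mathcal V(R)\le4\gamma(R^2)$. Since $\gamma'$ vanishes at infinity, the supremum in (1.1) is attained at values of $\rho$ that are bounded uniformly over $r\in(0,R^2]$.

### 2.2 Gradient Estimation via Arbitrary Sample Sets

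An algorithm may reuse samples taken around earlier iterates, so we need a setting that accounts for them. Fix a subspace $W$, a point $z\in W$ and sample points
$$
x_i=t_i+y_i,\qquad t_i\in W,\quad y_i\in W^\perp,\qquad \rho_i=\|y_i\|^2,\qquad i=1,\dots,N.
$$
Let $r_1,\dots,r_N$ be any numbers such that
$$
r\le r_i\le r+\operatorname{dist}(z,\operatorname{span}\{t_1,\dots,t_i\})^2. \tag{2.4}
$$
Let $\Pi$ be the projection onto the span of $F_1,\dots,F_N$, and define
$$
A=\|\Pi D(z,r)P_{W^\perp}\|_{\rm F}^2,
$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. This is the largest reduction in mean squared error that any estimator of $P_{W^\perp}\nabla\phi^r(z)$ can achieve. The ordinary estimation problem corresponds to $W=\{0\}$ and $r_i=r$.

By (2.2), $A$ is the maximum of $2S-\mathcal E$ over $c_1,\dots,c_N\in W^\perp$, where
$$
S=\sum_i2\gamma'(\|x_i-z\|^2+r)\,c_i^\intercal y_i,\qquad \mathcal E=\Big\|\sum_ic_i\otimes F_i\Big\|^2.
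$$
To compare $S$ with $\mathcal E$, define
$$
s(\beta,\tau)=\sum_ic_i^\intercal y_i\,e^{-\beta\rho_i-\tau(\|t_i-z\|^2+r)},\qquad \Sigma(\tau)=\sum_ie^{-2\tau r_i},
$$
$$
U_\lambda(\beta)=\sum_{i,j}(c_i^\intercal c_j)(y_i^\intercal y_j)\,e^{-2\beta y_i^\intercal y_j}e^{-\lambda\|x_i-x_j\|^2},\qquad 0\le\beta\le\lambda.
$$

**Lemma 2.1.** *The function $U_\lambda$ is nonnegative and nonincreasing, and*
$$
\mathcal E\ge\nu^2\sum_i\|c_i\|^2+2\int\!\!\int_0^\lambda U_\lambda(\beta)\,\mathrm d\beta\,\mu(\mathrm d\lambda). \tag{2.5}
$$

*Proof.* The exponential factor in $U_\lambda$ equals
$$
e^{2(\lambda-\beta)y_i^\intercal y_j}\,e^{-\lambda(\rho_i+\rho_j)}\,e^{-\lambda\|t_i-t_j\|^2}.
$$
By the Schur product theorem, $U_\lambda$ is therefore a power series in $\lambda-\beta$ with nonnegative coefficients. Moreover,
$$
2\int_0^\lambda U_\lambda\,\mathrm d\beta=\sum_{i,j}c_i^\intercal c_j\,(1-e^{-2\lambda y_i^\intercal y_j})e^{-\lambda\|x_i-x_j\|^2}
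=\Big\|\sum_ic_i\otimes(I-E_W)\Phi_\lambda(x_i)\Big\|^2.
$$
The operator $I-E_W$ is a contraction that annihilates $\Phi_\lambda(0)$. Hence (2.5) follows in both the stationary and the pinned case. ∎

The next lemma uses the fact that the data are values at $N$ points.

**Lemma 2.2.** *For $\beta,\tau\in[0,\lambda]$, we have $s(\beta,\tau)^2\le U_\lambda(\beta)\,\Sigma(\tau)$.*

*Proof.* Introduce the unit vectors $\Psi_i=\Phi_{(\lambda-\beta)/2}(y_i)\otimes\Phi_{(\lambda-\tau)/2}(t_i)$, and put
$$
a_i=e^{-\beta\rho_i}c_i\otimes\Psi_i,\qquad b_i=y_i\otimes\Psi_i\otimes\Phi_\tau(t_i),\qquad M=\sum_ia_ib_i^*.
$$
Multiplying the inner products gives $\|M\|_{\rm F}^2=U_\lambda(\beta)$.

Let $T$ be the operator that contracts the last tensor factor with $e^{-\tau r}\Phi_\tau(z)$. Let $\psi_1,\dots,\psi_N$ be the Gram–Schmidt vectors of $b_1,\dots,b_N$, with $\psi_i=0$ if $b_i$ depends linearly on its predecessors. Then
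$$
s(\beta,\tau)=\sum_i\langle a_i,Tb_i\rangle=\sum_i\langle M\psi_i,T\psi_i\rangle.
$$
Let $z_i$ be the projection of $z$ onto $\operatorname{span}\{t_1,\dots,t_i\}$. For $j\le i$ we have $\|t_j-z\|^2=\|t_j-z_i\|^2+\|z_i-z\|^2$. Thus, on the span of $b_1,\dots,b_i$, the operator $T$ coincides with contraction against $e^{-\tau(r+\|z-z_i\|^2)}\Phi_\tau(z_i)$. It follows that $\|T\psi_i\|\le e^{-\tau r_i}$, and the Cauchy–Schwarz inequality completes the proof. ∎

This gives the last row of Table 1, for every covariance and noise level under consideration.

**Corollary 2.3.** *If $W=\{0\}$ and every sample point has norm $\sqrt\rho$ or zero, then $A\le N\eta(\rho,r)$.*

*Proof.* Let $s_0=\sum_ic_i^\intercal y_i$. Lemma 2.2 with $\tau=0$ gives $U_\lambda(\beta)\ge e^{-2\beta\rho}s_0^2/N$. Also $\sum_i\|c_i\|^2\ge s_0^2/(N\rho)$. Hence (2.5) yields
$$
\mathcal E\ge\frac{\nu^2+\gamma(2\rho)}{N\rho}\,s_0^2.
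$$
Since $S=2\gamma'(\rho+r)s_0$, maximizing over $s_0$ proves the claim. ∎

For unequal radii, we must limit how much of the variance can cancel between different samples.

**Lemma 2.4.** *Suppose that $\phi$ is stationary. For the indices with $y_i\ne0$, let $u_i=y_i/\|y_i\|$ and $\kappa_i=\nu^2+\gamma(2\rho_i)$, and choose numbers $0<\vartheta_i\le\bar\vartheta$. Then, summing over these indices,*
$$
\mathcal E\ge\sum_i\Big(\kappa_i\|c_i\|^2-2K\frac{\bar\vartheta}{\vartheta_i}\|c_i-\vartheta_iu_i\|^2\Big).
$$

*Proof.* Fix $0<\beta\le\lambda$, and write $U_{ij}$ for the terms of $U_\lambda(\beta)$. Put
$$
w_i=\vartheta_i\sqrt{\rho_i}\,e^{-\beta\rho_i},\qquad \bar w=\bar\vartheta/\sqrt{2e\beta},
$$
so that $w_i\le\bar w$.

Apply Lemma 2.2 with $\tau=0$ to a subset $I$ of the samples, with coefficients $c_i/w_i$. Using $s^2/|I|\ge2s-|I|$, we obtain
$$
\sum_{i,j\in I}\frac{U_{ij}}{w_iw_j}\ge\sum_{i\in I}\Big(\frac{2c_i^\intercal u_i}{\vartheta_i}-1\Big).
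$$
The diagonal terms on the left equal $\|c_i\|^2/\vartheta_i^2$. Therefore
$$
\sum_{i,j\in I,\ i\ne j}\frac{U_{ij}}{w_iw_j}\ge-\sum_{i\in I}\|c_i/\vartheta_i-u_i\|^2.
$$
Now include each index in $I$ independently with probability $w_i/\bar w$. Taking expectations gives
$$
\sum_{i\ne j}U_{ij}\ge-\sum_i\bar w\,w_i\,\|c_i/\vartheta_i-u_i\|^2.
$$
Regardless of the value of $\rho_i$,
$$
2\int_0^\infty\bar w\,w_i\,\mathrm d\beta=\sqrt{2\pi/e}\;\bar\vartheta\vartheta_i\le2\bar\vartheta\vartheta_i.
$$
Substitute these bounds into (2.5). The noise and the diagonal terms $U_{ii}$ together contribute $\kappa_i\|c_i\|^2$ for each index, which proves the lemma. ∎

**Theorem 2.5.** *Suppose that $\phi$ is stationary and*
$$
\nu^2\ge4K\sqrt{\max_i\eta_*(r_i)\big/\min_i\eta_*(r_i)}.
$$
*Then $A\le\sum_i\eta_*(r_i)$.*

*Proof.* In Lemma 2.4 take $\vartheta_i=\sqrt{\eta_*(r_i)/\kappa_i}$ and $\bar\vartheta=\max_i\sqrt{\eta_*(r_i)}/\nu$. The hypothesis gives
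$$
2K\bar\vartheta/\vartheta_i\le\nu\sqrt{\kappa_i}/2\le\kappa_i/2.
$$
Write $S=\sum_i\kappa_i\alpha_i\,c_i^\intercal u_i$, where $\alpha_i=2\sqrt{\rho_i}\,\gamma'(\|x_i-z\|^2+r)/\kappa_i$. By (2.4), $\|x_i-z\|^2+r\ge\rho_i+r_i$, so $0\le\alpha_i\le\vartheta_i$. Hence
$$
\begin{aligned}
2S-\mathcal E
&\le\sum_i\kappa_i\Big(\alpha_i^2-\|c_i-\alpha_iu_i\|^2+\tfrac12\|c_i-\vartheta_iu_i\|^2\Big)\\
&\le\sum_i\kappa_i\big(\alpha_i^2+(\vartheta_i-\alpha_i)^2\big)
\le\sum_i\kappa_i\vartheta_i^2\le\sum_i\eta_*(r_i).
\end{aligned}
$$
∎

In particular, if $\nu^2\ge4K$, no set of $N$ points reduces the mean squared gradient error by more than $N\eta_*(r)$. For $N\le n$, smoothing reduces it by $(N-1)\eta_*(r)$. It is therefore optimal to within a single evaluation.

### 2.3 Gradient Estimation with Weaker Noise

For the squared exponential covariance, $\eta(\rho,r)=e^{-r}\rho e^{-\rho}/(1+\nu^2-e^{-\rho})$. Differentiation shows that the maximizer is the solution $\rho_*$ of (1.3), and that
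$$
\eta_*(r)=(1-\rho_*)e^{-r}. \tag{2.6}
$$

**Theorem 2.6.** *For the squared exponential covariance and every $\nu>0$,*
$$
A\le\frac1{1+e\nu^2}\sum_ie^{-r_i}.
$$
*If $\nu\ge1$, then $A\le\sum_i\eta_*(r_i)$.*

*Proof.* Here $\mu$ is the unit mass at $1/2$. Write $U=U_{1/2}$, $\Sigma=\Sigma(1/2)$ and $\omega_i=e^{-(\|t_i-z\|^2+r)/2}$. Then $\omega_i^2\le e^{-r_i}$ and $S=s(1/2,1/2)$.

Lemmas 2.1 and 2.2 give $2\int_0^{1/2}U\,\mathrm d\beta\ge U(1/2)\ge S^2/\Sigma$. Since $\rho e^{-\rho}\le1/e$, we also have $\sum_i\|c_i\|^2\ge eS^2/\Sigma$. Thus $\mathcal E\ge(1+e\nu^2)S^2/\Sigma$, which proves the first claim.

For the second claim, put $v=(1-\rho_*)e^{\rho_*/2}$ and $\zeta_i=(\rho_*+\rho_i)/2$. By Lemma 2.2,
$$
U(\beta)\ge2ve^{-\beta\rho_*}s(\beta,1/2)-v^2e^{-2\beta\rho_*}\Sigma.
$$
Integrating and using (2.5), we find
$$
2S-\mathcal E\le v^2\,\frac{1-e^{-\rho_*}}{\rho_*}\,\Sigma+\sum_i\big(2\omega_ip_i\,c_i^\intercal y_i-\nu^2\|c_i\|^2\big),
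\qquad p_i=e^{-\rho_i/2}-v\,\frac{1-e^{-\zeta_i}}{\zeta_i}.
$$
The inequality $\eta(\zeta_i,0)\le1-\rho_*$ is equivalent to $p_i\le v\nu^2/\zeta_i$. Since $\nu\ge1$, we also have $p_i\ge-v/\zeta_i\ge-v\nu^2/\zeta_i$.

Because $\zeta_i^2\ge\rho_*\rho_i$, the $i$th summand is therefore at most $\omega_i^2p_i^2\rho_i/\nu^2\le e^{-r_i}v^2\nu^2/\rho_*$. By (1.3),
$$
2S-\mathcal E\le v^2\,\frac{1+\nu^2-e^{-\rho_*}}{\rho_*}\,\Sigma=(1-\rho_*)\Sigma.
$$
∎

The last two bounds place no restriction on $\nu>0$. They are proved in Appendix A.1.

**Theorem 2.7.** *We have $A\le\sum_i\bar\eta(r_i)$ in each of the following cases.*

*(i) The field is stationary and*
$$
\bar\eta(r)=8\int_0^\infty\frac{\mu([\beta,2\beta))^2}{\nu^2+\mu([\beta,\infty))}\,e^{-2\beta r}\,\mathrm d\beta.
$$
*In this case $\int_0^\infty\bar\eta\,\mathrm dr\le34\,\mathcal V(\infty)$.*

*(ii) The variogram is $\gamma(d)=d^H$, and $\bar\eta(r)=2H^2(2r)^{H-1}$.*

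## 3 Performance of Derivative-Free Algorithms

### 3.1 Optimization via Smoothing on a Sphere

**Algorithm 1.** Fix the number of iterations $J$. For $j=0,\dots,J-1$, let $q_j=(1-j/J)R^2$, choose $\sigma_j^2$ to maximize $\eta(\cdot,q_j)$, and set
$$
k_j=\Big\lfloor N\eta_*(q_j)\Big/\sum_l\eta_*(q_l)\Big\rfloor.
$$
Choose directions $u_{j,i}$, $1\le i\le k_j$, that together form an orthonormal family. This is possible when $n\ge N$. Starting from $z_0=0$, evaluate $f_{j,i}=f(z_j+\sigma_ju_{j,i})$, let $\bar f_j$ be the mean of these $k_j$ values, and set
$$
g_j=\sum_{i=1}^{k_j}\frac{f_{j,i}-\bar f_j}{\sigma_j}\,u_{j,i},\qquad
z_{j+1}=z_j-\alpha\frac{g_j}{\|g_j\|},\qquad \alpha=\frac R{\sqrt J}.
$$
Return $z_J$.

The steps are orthogonal, so $\|z_J\|=R$. By Section 2.1, the sample points lie in a ball whose radius does not depend on $J$, $N$ or $n$.

**Theorem 3.1.** *Under Assumptions 1.1 and 1.2, for fixed $J$ and uniformly in $n\ge N$,*
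$$
\liminf_{N\to\infty}\frac{-\mathbb E\,\phi(z_J)}{\sqrt N}\ge\Big(\frac{R^2}J\sum_{j=0}^{J-1}\eta_*(q_j)\Big)^{1/2}.
$$
*The right-hand side tends to $\sqrt{\mathcal V(R)}$ as $J\to\infty$.*

*Proof.* The iterates depend only on the centered vectors $w_j=(f_{j,i}-\bar f_j)_i$. The origin and each earlier sample point are equidistant from all the points of batch $j$. By (2.1), $w_j$ is therefore conditionally uncorrelated with the earlier data. It follows that the $w_j$ are independent centered Gaussian vectors with covariances
$$
\kappa_j(I-\mathbf 1\mathbf 1^\intercal/k_j),\qquad \kappa_j=\nu^2+\gamma(2\sigma_j^2).
$$
Given these vectors, the conditional mean of $\phi(x)$ is
$$
-\sum_j\kappa_j^{-1}\sum_iw_{j,i}\,\gamma(\|x-z_j-\sigma_ju_{j,i}\|^2).
$$
At $x=z_J$, the argument of $\gamma$ equals $q_j+\sigma_j^2+2\alpha\sigma_jw_{j,i}/\|w_j\|$. Since $\sum_iw_{j,i}=0$, we may subtract $\gamma(q_j+\sigma_j^2)$ from each of these values of $\gamma$. As $\gamma'$ is decreasing, the mean value theorem gives
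$$
-\mathbb E\,\phi(z_J)\ge\sum_j\frac{2\alpha\sigma_j}{\kappa_j}\,
\mathbb E\Big[\|w_j\|\,\gamma'\Big(q_j+\sigma_j^2+2\alpha\sigma_j\frac{\|w_j\|_\infty}{\|w_j\|}\Big)\Big].
$$
The right-hand side does not depend on $n$. In probability, $\|w_j\|^2/k_j\to\kappa_j$ and $\|w_j\|_\infty/\|w_j\|\to0$. By Fatou's lemma, the right-hand side is at least $(1-o(1))\,\alpha\sum_j\sqrt{k_j\eta_*(q_j)}$. Substituting $k_j$ proves the bound. The Riemann sums converge because $\eta_*$ is monotone and integrable. ∎

### 3.2 A Bound for All Algorithms

We now show that any bound of the form proved in Section 2 limits the progress of every algorithm, whether or not it forms gradient estimates.

**Theorem 3.2.** *Suppose that Assumptions 1.1–1.3 hold. Let $\bar\eta:(0,R^2]\to(0,\infty)$ be nonincreasing. Suppose that $A\le\sum_i\bar\eta(r_i)$ for all configurations (2.4) with $0<r\le r_i\le R^2$, in every dimension and of every size. Then*
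$$
\mathcal L\le\int_0^{R^2}\bar\eta(r)\,\mathrm dr.
$$

The proof associates with the output $\hat x$ a path of orthogonal steps. To leading order, the gain along each step comes from the gradient information acquired in one batch of evaluations.

*Proof.* By conditioning on its internal randomness, we may assume that the algorithm is deterministic. Fix $\delta\in(0,R^2)$, an integer $J$ and $\varepsilon>0$. After adding at most $J$ evaluations, we may assume that $N=Jk$.

Constants denoted by $C$ depend only on $\gamma$ and $R$. Those denoted by $C_\delta$ may also depend on $\delta$. All $o(\cdot)$ terms refer to $N\to\infty$ and are uniform in $n$ and in the algorithm.

Let $\psi_1,\dots,\psi_N$ be the Gram–Schmidt vectors of $F_1,\dots,F_N$. The vector $\psi_i$ is determined before the $i$th value is observed. By sequential Gaussian conditioning, the normalized prediction errors $\xi_i$ are independent standard normal variables, and the final posterior mean of $\phi(x)$ is $\sum_i\xi_i\langle\psi_i,\Phi(x)\rangle$.

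Divide the indices into consecutive batches $I_0,\dots,I_{J-1}$ of size $k$, and set
$$
G_j=\sum_{i\in I_j}\xi_i\psi_i,\qquad Q_j=\sum_{i\in I_j}\psi_i\psi_i^*.
$$
Then
$$
\mathbb E\,\phi(\hat x)=\mathbb E\sum_j\langle G_j,\Phi(\hat x)\rangle,\qquad
\mathbb E\max_j\|G_j\|=\sqrt k+o(\sqrt N). \tag{3.1}
$$

*Step 1: Subspaces of bounded dimension.* We construct subspaces $\{0\}=V_0\subseteq\dots\subseteq V_J$, with dimensions bounded independently of $n$ and $N$. The subspace $V_{j+1}$ is determined by batches $0,\dots,j$ and satisfies
$$
\sum_{i\in I_j}(u^\intercal x_i)^2\le\varepsilon k\quad\text{for all unit vectors }u\perp V_{j+1}, \tag{3.2}
$$
$$
|\langle G_j,(I-E_{V_{j+1}})\Phi(x)\rangle|\le\varepsilon\|G_j\|\quad\text{for all }\|x\|\le R. \tag{3.3}
$$

To obtain (3.2), add to $V_j$ the eigenvectors of $\sum_{i\in I_j}x_ix_i^\intercal$ whose eigenvalues exceed $\varepsilon k$. There are at most $R'^2/\varepsilon$ of them.

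Next, while the current subspace $V$ violates (3.3) at some $x$, replace it by $V^+=V+\mathbb Rx$. Choosing $x$ from a fixed countable dense set makes the construction measurable. Since $E_{V^+}\Phi(x)=\Phi(x)$ and $\|\Phi(x)\|\le C$, each replacement increases the squared norm of the projection of $G_j$ onto the range of $E_V$ by at least $\varepsilon^2\|G_j\|^2/C^2$. Hence there are at most $C^2/\varepsilon^2$ replacements.

*Step 2: Linearization along a path.* Define
$$
m_j=P_{V_j}\hat x,\qquad q_j=\|\hat x-m_j\|^2,\qquad \Delta_j=m_{j+1}-m_j.
$$
The $\Delta_j$ are mutually orthogonal, $\Delta_j\perp V_j$, and $\|\Delta_j\|^2=q_j-q_{j+1}$. Write $D_j=D(m_j,q_j)$ and $Z_j=\Phi(m_j,q_j)$. By (2.3), $Z_j=E_{V_j}\Phi(\hat x)$. From (2.1) and (2.2),
$$
\|Z_{j+1}-Z_j\|^2=\gamma(2q_j)-\gamma(2q_{j+1}), \tag{3.4}
$$
$$
\|Z_{j+1}-Z_j-D_j\Delta_j\|^2=\gamma(2q_j)-\gamma(2q_{j+1})-2\gamma'(2q_j)\|\Delta_j\|^2. \tag{3.5}
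$$
If $q_{j+1}\ge\delta$, Taylor's theorem bounds (3.5) by $C_\delta\|\Delta_j\|^4$.

The subspace $V_j$ has bounded dimension and is known before batch $j$ begins. As shown in Appendix A.2, this implies
$$
\mathbb E\sup_{m,\ 0\le q\le R^2}|\langle G_j,\Phi(m,q)\rangle|=o(\sqrt N), \tag{3.6}
$$
$$
\mathbb E\sup_{m,\ \delta\le q\le R^2}\Big|\,\|D(m,q)^*G_j\|-\|Q_jD(m,q)\|_{\rm F}\Big|=o(\sqrt N), \tag{3.7}
$$
where $m$ ranges over the points of $V_j$ of norm at most $R$.

By (3.3) and (3.6), we can replace $\Phi(\hat x)$ in the $j$th term of (3.1) by $Z_{j+1}-Z_j$, at a total cost of $J\varepsilon\sqrt k+o(\sqrt N)$. Let $l$ be the number of indices $j$ with $q_{j+1}\ge\delta$. We treat the terms as follows.

- For $j<l$, use (3.5) and (3.7). The norms of the remainders sum to at most $C_\delta$.
- For $j=l$, if this index occurs, use $\|Z_{l+1}-Z_l\|\le C$.
- For $j>l$, formula (3.4) gives $\sum_{j>l}\|Z_{j+1}-Z_j\|\le\sqrt{J\gamma(2\delta)}$.

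We conclude that
$$
-\mathbb E\,\phi(\hat x)\le\mathbb E\sum_{j<l}\|\Delta_j\|\,\|Q_jD_j\|_{\rm F}
+\sqrt k\Big(J\varepsilon+C_\delta+\sqrt{J\gamma(2\delta)}\Big)+o(\sqrt N). \tag{3.8}
$$
It remains to bound the sum for each realization with $l\ge1$.

*Step 3: Reduction to the setting of Section 2.2.* Let $W=\operatorname{span}\{\Delta_0,\dots,\Delta_{l-1}\}$. For $i\in I_j$ with $j<l$, obtain $x_i'$ from $x_i$ by deleting its components along $\Delta_{j+1},\dots,\Delta_{l-1}$. By (3.2), $\sum_i\|x_i-x_i'\|^2\le NJ\varepsilon$. Concavity of $\gamma$ then gives
$$
\sum_i\|\Phi(x_i)-\Phi(x_i')\|^2\le2N\gamma(J\varepsilon).
$$
We use primes for objects built from the modified points.

Let $X$ be the operator whose columns are an initial segment of the $F_i$, and let $\Pi$ project onto its range. All singular values of $X$ are at least $\nu$. Since $\Pi$ and $\Pi'$ have the same rank and $(I-\Pi')X'=0$,
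$$
\|\Pi-\Pi'\|_{\rm F}^2=2\|(I-\Pi')\Pi\|_{\rm F}^2\le2\|X-X'\|_{\rm F}^2/\nu^2.
$$
Each $Q_j$ is a difference of two such projections, so $\|Q_j-Q_j'\|_{\rm F}\le4\sqrt{N\gamma(J\varepsilon)}/\nu$.

For every $i$ in batches $0,\dots,j$, the vector $x_i'-m_{j+1}$ is orthogonal to $m_l-m_{j+1}$. Hence
$$
\|x_i'-m_{j+1}\|^2+q_{j+1}=\|x_i'-m_l\|^2+q_l,
$$
and (2.2) yields $Q_j'D_{j+1}P_{W^\perp}=Q_j'D_lP_{W^\perp}$.

By Appendix A.2, $\|D_j\|\le C_\delta$ for $j\le l$, and $\|D_{j+1}-D_j\|\le C_\delta\|\Delta_j\|$ for $j<l$. Also $\dim W\le J$. With $a_j=\|Q_j'D_lP_{W^\perp}\|_{\rm F}^2$, these facts give
$$
\|Q_jD_j\|_{\rm F}\le\sqrt{a_j}+C_\delta\Big(\sqrt k\,\|\Delta_j\|+\sqrt J+\sqrt{N\gamma(J\varepsilon)}/\nu\Big). \tag{3.9}
$$

*Step 4: The sampling bound.* Fix $p<l$, and apply the hypothesis to the modified points of batches $0,\dots,p$, with $z=m_l$ and $r=q_l$. Up to batch $j$, the components of these points in $W$ lie in $\operatorname{span}\{\Delta_0,\dots,\Delta_j\}$. Thus $r_i=q_{j+1}$ is admissible in (2.4) for $i\in I_j$, and
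$$
\sum_{j\le p}a_j\le k\sum_{j\le p}\bar\eta(q_{j+1})\le k\bar\eta(\delta)+k\sum_{j\le p}\bar\eta(q_j).
$$
The weights $1/\bar\eta(q_j)$ are nonincreasing in $j$. Summation by parts therefore gives
$$
\sum_{j<l}\frac{a_j}{\bar\eta(q_j)}\le N+k\,\frac{\bar\eta(\delta)}{\bar\eta(R^2)}.
$$
Monotonicity also gives $\sum_{j<l}\|\Delta_j\|^2\bar\eta(q_j)\le\int_0^{R^2}\bar\eta\,\mathrm dr$. By the Cauchy–Schwarz inequality,
$$
\sum_{j<l}\|\Delta_j\|\sqrt{a_j}\le\Big[N\Big(1+\frac{\bar\eta(\delta)}{J\bar\eta(R^2)}\Big)\int_0^{R^2}\bar\eta\,\mathrm dr\Big]^{1/2}.
$$

Combine this with (3.8) and (3.9), using $\sum_j\|\Delta_j\|^2\le R^2$, and let $N\to\infty$. We obtain
$$
\sqrt{\mathcal L}\le\Big[\Big(1+\frac{\bar\eta(\delta)}{J\bar\eta(R^2)}\Big)\int_0^{R^2}\bar\eta\,\mathrm dr\Big]^{1/2}
+\varepsilon\sqrt J+\frac{C_\delta\sqrt{J\gamma(J\varepsilon)}}{\nu}+\frac{C_\delta}{\sqrt J}+\sqrt{\gamma(2\delta)}.
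$$
Finally, let $\varepsilon\to0$, then $J\to\infty$, and then $\delta\to0$. ∎

### 3.3 Proof of Theorem 1.4

Part (a) is Theorem 3.1. The upper bounds follow from Theorem 3.2.

For (b), condition (1.2) implies the hypothesis of Theorem 2.5 whenever all $r_i\le R^2$. We may therefore take $\bar\eta=\eta_*$.

For (c), the formula for $\mathcal V$ follows from (2.6), and the case $\nu\ge1$ follows from Theorem 2.6. For general $\nu$, that theorem gives $\mathcal L\le(1-e^{-R^2})/(1+e\nu^2)$. With $w=1-\rho_*$, equation (1.3) shows that
$$
(1-\rho_*)(1+e\nu^2)=e^w-(e-1)w\ge(e-1)(1-\ln(e-1))>0.78>0.88^2.
$$

Part (d) follows from Theorem 2.7(i), since $\mathcal V(R)$ increases to $\mathcal V(\infty)\le4K$.

For (e), integrating the bound of Theorem 2.7(ii) gives $\mathcal L\le HB$. The choice $\rho=r$ gives
$$
\mathcal V(R)\ge\int_0^{R^2}\eta(r,r)\,\mathrm dr=H\int_0^B\frac{v}{\nu^2+v}\,\mathrm dv=HB-H\nu^2\ln(1+B/\nu^2).
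$$
∎

## 4 Final Remarks

Under the noise conditions of Theorem 1.4(b) or (c), the progress that any algorithm can make is determined by a gradient estimation problem. For $n\ge N\to\infty$, the squared optimal decrease per evaluation is the integral, over the remaining squared distance, of the best efficiency for estimating the smoothed gradient. Smoothing on a sphere attains this value.

Each estimate in Algorithm 1 lies in a subspace containing only a small fraction of the available directions. Thus, in this model, accurate gradient estimates of the kind required in [1] are not needed for optimal progress.

Several questions remain open. At weak noise we have not determined the exact constant, although Corollary 2.3 shows that the estimator cannot be improved by another sample set on the same sphere. Our upper bounds hold in every dimension, but Algorithm 1 requires $N\le n$, and with larger budgets directions must be reused. Finally, the proofs use Gaussian objectives and Gaussian noise, so they do not cover adversarial errors.

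## References

[1] A. S. Berahas, L. Cao, K. Choromanski and K. Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. arXiv:1905.01332, 2019.

[2] A. S. Berahas, L. Cao and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.

[3] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.

[4] A. D. Flaxman, A. T. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

[5] K. Choromanski, M. Rowland, V. Sindhwani, R. Turner and A. Weller. Structured evolution with compact architectures for scalable policy optimization. *ICML*, 2018.

[6] H.-G. Beyer. Mutate large, but inherit small! *Parallel Problem Solving from Nature V*, 1998.

[7] H. Lam, H. Li and X. Zhang. Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443, 2020.

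[8] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

[9] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.

[10] N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

[11] S. Müller, A. von Rohr and S. Trimpe. Local policy search with Bayesian optimization. *NeurIPS*, 2021.

[12] K. Wu, K. Kim, R. Garnett and J. R. Gardner. The behavior and convergence of local Bayesian optimization. *NeurIPS*, 2023.

[13] F. Benning and L. Döring. Gradient span algorithms make predictable progress in high dimension. *J. Mach. Learn. Res.* 27, 2026.

[14] E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.* 74, 2021.

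[15] A. El Alaoui, A. Montanari and M. Sellke. Optimization of mean-field spin glasses. arXiv:2001.00904, 2020.

[16] B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847, 2021.

[17] J. Vybíral. A variant of Schur's product theorem and its applications. *Adv. Math.*, 2020.

[18] A. Hinrichs, D. Krieg, E. Novak and J. Vybíral. Lower bounds for the error of quadrature formulas for Hilbert spaces. *J. Complexity*, 2021.

[19] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[20] I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 1938.

## Appendix A: Derivations

### A.1 Derivation of Theorem 2.7

Write $s(\beta)=s(\beta,\beta)$, so that $S=\int2\lambda\,s(\lambda)\,\mu(\mathrm d\lambda)$.

We treat the noise as a component with $\lambda=\infty$. Put
$$
U_\infty(\beta)=\sum_i\|c_i\|^2\rho_ie^{-2\beta\rho_i},\qquad
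\mu_f=\mu+\nu^2\delta_\infty,\qquad T(\beta)=\mu_f([\beta,\infty]).
$$
The function $U_\infty$ is nonincreasing, and $2\int_0^\infty U_\infty\,\mathrm d\beta\le\sum_i\|c_i\|^2$. It satisfies the conclusion of Lemma 2.2 by the Cauchy–Schwarz inequality. Thus (2.5) gives
$$
\mathcal E\ge2\int_0^\infty\!\!\int_{[\beta,\infty]}U_\lambda(\beta)\,\mu_f(\mathrm d\lambda)\,\mathrm d\beta. \tag{A.1}
$$

*Case (i).* Let $M(\beta)=\mu([\beta,2\beta))$, and let $Y(\beta)$ be the $\mu$-average of $|s|$ over $[\beta,2\beta)$. Set $Y=0$ if $M=0$. By Fubini's theorem, $S\le4\int MY\,\mathrm d\beta$.

For $\beta\le\beta'\le\lambda$, we have $U_\lambda(\beta)\ge U_\lambda(\beta')\ge s(\beta')^2/\Sigma(\beta)$. Take $\beta'=\lambda$ when $\lambda<2\beta$, and average over $\beta'\in[\beta,2\beta)$ when $\lambda\ge2\beta$. By Jensen's inequality, the inner integral in (A.1) is at least $TY^2/\Sigma$. Therefore
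$$
2S-\mathcal E\le\int\Big(8MY-\frac{2TY^2}{\Sigma}\Big)\mathrm d\beta\le8\int\frac{M^2}T\,\Sigma\,\mathrm d\beta=\sum_i\bar\eta(r_i).
$$

To compare the integrals, put $a(x)=x\gamma'(x)$. Then
$$
\int_0^\infty\bar\eta\,\mathrm dr=4\int_0^\infty\frac{M^2}T\,\frac{\mathrm d\beta}\beta,\qquad
\mathcal V(\infty)\ge\int_0^\infty\eta(r,r)\,\mathrm dr=\int_0^\infty\frac{a(x)^2}{\nu^2+\gamma(x)}\,\frac{\mathrm dx}x.
$$
Substitute $x=(\ln2)/\beta$. We have $te^{-t}\ge(\ln2)/2$ on $[\ln2,2\ln2]$, and $(e^t-1)/t\le3/(2\ln2)$ on $(0,2\ln2]$. Consequently,
$$
a(x)\ge\frac{\ln2}2M(\beta),\qquad \nu^2+\gamma(x)\le\frac3{2\ln2}\,a(x)+T(2\beta).
$$
For positive $c$ and $c'$, the function $a\mapsto a^2/(ca+c')$ is increasing. Since $\tfrac34M(\beta)+T(2\beta)\le T(\beta)$, it follows that
$$
\frac{a(x)^2}{\nu^2+\gamma(x)}\ge\frac{(\ln2)^2}4\,\frac{M(\beta)^2}{T(\beta)}.
$$
The claim follows because $16/(\ln2)^2<34$.

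*Case (ii).* Here $\mu$ has density $\mu'(\beta)=H\beta^{-1-H}/\Gamma(1-H)$, and $T(\beta)\ge\beta^{-H}/\Gamma(1-H)$. By (A.1) and Lemma 2.2,
$$
2S-\mathcal E\le\int\Big(4\beta\mu's-\frac{2Ts^2}\Sigma\Big)\mathrm d\beta
\le\frac{2H^2}{\Gamma(1-H)}\int\beta^{-H}\Sigma(\beta)\,\mathrm d\beta
=\sum_i2H^2(2r_i)^{H-1}.
$$
∎

### A.2 Derivation of (3.6) and (3.7)

*Continuity.* By (2.1),
$$
\|\Phi(m,q)-\Phi(m',q')\|^2=2\gamma(\|m-m'\|^2+q+q')-\gamma(2q)-\gamma(2q').
$$
Thus $\Phi$ is uniformly continuous, with a modulus that does not depend on $n$. For unit vectors $u$ and $v$, we have $\|\partial_u\Phi_\lambda\|^2=2\lambda$ and $\|\partial_u\partial_v\Phi_\lambda\|^2\le12\lambda^2$. Since $\int(\lambda+\lambda^3)e^{-2\lambda\delta}\,\mathrm d\mu<\infty$, the map $D(m,q)$ is bounded and Lipschitz in operator norm on $q\ge\delta$, with constant $C_\delta$.

Condition on the batches before batch $j$. The parameters $(m,q)$ then range over a fixed bounded set of bounded dimension. We have $\mathbb E\|G_j\|\le\sqrt k=\|Q_j\|_{\rm F}$. Hence replacing this set by a sufficiently fine net changes the expectations in (3.6) and (3.7) by an arbitrarily small multiple of $\sqrt k$. The size of the net is bounded independently of $n$ and $N$, so it suffices to treat a single pair $(m,q)$.

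*A single pair.* By Bessel's inequality,
$$
\mathbb E\langle G_j,\Phi(m,q)\rangle^2=\mathbb E\sum_{i\in I_j}\langle\psi_i,\Phi(m,q)\rangle^2\le C.
$$
This proves (3.6).

For (3.7), number the batch by $1,\dots,k$, and write $D=D(m,q)$, $b_i=D^*\psi_i$ and $X_i=\sum_{p\le i}\xi_pb_p$. Then
$$
\|D^*G_j\|^2-\|Q_jD\|_{\rm F}^2=\sum_i\big[(\xi_i^2-1)\|b_i\|^2+2\xi_i\,b_i^\intercal X_{i-1}\big]. \tag{A.2}
$$
The summands are martingale differences. The second moment of (A.2) is therefore at most $C_\delta k+4\,\mathbb E\sum_i(b_i^\intercal X_{i-1})^2$.

Split the batch into at most $\lceil\sqrt k\rceil$ consecutive blocks, each of length at most $\lceil\sqrt k\rceil$. In a block that begins after index $p$, Bessel's inequality gives $\sum_i(b_i^\intercal X_p)^2\le\|D\|^2\|X_p\|^2$, whose expectation is at most $C_\delta k$. For each index $i$ in that block,
$$
\mathbb E\big(b_i^\intercal(X_{i-1}-X_p)\big)^2\le C_\delta\sqrt k.
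$$
Summing over the blocks shows that (A.2) has second moment at most $C_\delta k^{3/2}$. Since $|a-b|\le|a^2-b^2|^{1/2}$ for $a,b\ge0$,
$$
\mathbb E\,\big|\,\|D^*G_j\|-\|Q_jD\|_{\rm F}\big|\le C_\delta k^{3/8}=o(\sqrt N).
$$
This proves (3.7). ∎
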